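# Convexity of dominated sets and linear scalarization with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partially ordered space the elements dominated by a convex set form a convex set, and linear scalarization rests on this fact. We determine which variable ordering structures with closed graph have this property in real normed spaces of dimension at least three. On the whole space only constant structures do. This holds for pointed convex cones, and also for arbitrary domination sets which contain zero and lie locally in a closed pointed convex cone. On an open convex domain, a family of pointed convex cones has the property if and only if the membership of a functional $\ell$ in the dual cone at $y$ depends on $y$ only through $\ell(y)$. The same condition is necessary and sufficient for linear scalarization to describe the nondominated, or the minimal, elements of all polytopes. It implies transitivity, and it makes the four proper optimality notions of Benson and Borwein type coincide on convex sets. In finite dimensions we obtain explicit formulas for three classes of such structures. A planar counterexample shows that the bound on the dimension is needed.

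**Key Words:** vector optimization, variable ordering structure, convexity, linear scalarization, proper efficiency

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 52A05

## 1 Introduction

If $A$ is a convex set and $K$ is a convex ordering cone, then $A+K$ is convex. Much of convex vector optimization is built on this observation. It shows that the proper efficiency notions of Benson [1] and Borwein [3] agree on convex sets, and it leads to their characterization by linear functionals [11]. The efficient set of a polytope is then a union of faces, which is the basis of multicriteria simplex methods [17].

In the model of Yu [16] the cone $K$ is replaced by a cone $\mathcal D(y)$ depending on the element $y$. Bergstresser, Charnes and Yu [2] also admit domination sets which are not cones. Linear scalarizations for variable ordering structures were studied in [5, 10], nonlinear ones for Bishop-Phelps cones in [8], and properly optimal elements were introduced in [9]. The role of $A+K$ is now taken by
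$$M=\bigcup_{a\in A}\,(a+\mathcal D(a)).$$

Eichfelder and Gerlach [7] show that Benson and Borwein proper nondominance of $\bar y$ are equivalent if $M$ is starshaped w.r.t. $\bar y$ [7, Lemma 3.3(ii)]. Their sufficient condition for Benson proper nondominance uses one linear functional, whereas their necessary conditions need a separate functional for each element of $A$ [7, Theorem 4.4(iii)-(v)]. This raises the question studied here: for which variable ordering structures does convexity of $A$ give convexity, or at least starshapedness, of $M$, and for which of them does linear scalarization describe the optimal elements?

We answer this for structures with closed graph in normed spaces of dimension at least three. We assume no transitivity, lower semicontinuity, smoothness or nonempty interior.

On the whole space, which is the setting of [7], each of these properties forces a family of pointed convex cones to be constant. For convexity of $M$ we prove more: the conclusion holds for arbitrary domination sets which contain zero and lie locally in a closed pointed convex cone (Theorem 3.5).

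On a smaller open convex domain there are many nonconstant examples. For pointed convex cones we show that convexity, starshapedness, and the description of the optimal elements of polytopes by linear scalarization are all equivalent to one condition on the dual cones, which we call flatness (Theorem 3.9). For flat structures in finite dimensions, a single linear functional characterizes Benson and Borwein proper nondominance on convex sets (Theorem 5.1).

The closest earlier result known to us is Eichfelder's observation that a cone-valued map with convex graph is constant [6]. Convexity of the graph requires a convex combination of dominated elements to be dominated by the corresponding combination of their dominators. We only require it to be dominated by some element of the segment, and this is strictly weaker. For injective single-valued maps, the corresponding rigidity theorem is due to Meyer and Kay [12].

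The basic nonconstant examples, the shadows of a convex body, are the orders of Busemann's timelike Funk geometry [4]. Papadopoulos and Yamada [13] describe these orders by half-spaces. For visual cones, flatness corresponds to the epipolar tangency condition of computer vision [14].

Section 2 fixes the notation, and Section 3 contains the two main theorems. In Section 4 we determine the flat structures explicitly in three situations. Section 5 treats properly optimal elements.

## 2 Preliminaries

Let $(Y,\|\cdot\|)$ be a real normed space with $\dim Y\ge2$ and topological dual $Y^*$. Let $\Omega\subseteq Y$ be nonempty, open and convex. For a cone $K$ we put
$$K^*:=\{\ell\in Y^*\mid \ell\ge0\text{ on }K\},\qquad K^\#:=\{\ell\in Y^*\mid \ell>0\text{ on }K\setminus\{0\}\}.$$
Segments are written $[y,z]$, $(y,z]$ and so on. A polytope is the convex hull of a finite set.

**Definition 2.1.** *Let $\mathcal D\colon\Omega\to2^Y$.*

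(a) *$\mathcal D$ is a* domination map *if its graph is closed in $\Omega\times Y$ and $0\in\mathcal D(y)$ for all $y\in\Omega$.*

(b) *A domination map is* locally pointed *if each element of $\Omega$ has a neighborhood on which all values of $\mathcal D$ lie in one closed pointed convex cone.*

(c) *A domination map is an* ordering map *if all its values are pointed convex cones. The cone $\{0\}$ is allowed.*

For $y,z\in\Omega$ we write $y\le z$ if $z-y\in\mathcal D(y)$. If in addition $y\ne z$, then $y$ *dominates* $z$. An element $\bar y\in A\subseteq\Omega$ is *nondominated* in $A$ if no element of $A$ dominates it. It is *minimal* in $A$ if $A\cap(\bar y-\mathcal D(\bar y))=\{\bar y\}$. We put
$$M(A):=\{z\in\Omega\mid a\le z\text{ for some }a\in A\}.$$
For $\Omega=Y$ this is the set $M$ of [7]. We study the following properties.

- **(C)** $M(A)$ is convex for every convex set $A\subseteq\Omega$.
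- **(S)** $M([y,z])$ is starshaped w.r.t. $y$ for all $y,z\in\Omega$.
- **(Ln)** For every polytope $A\subseteq\Omega$ there is a set $W\subseteq Y^*$ such that the set of nondominated elements of $A$ equals $\bigcup_{\ell\in W}\operatorname{argmin}_A\ell$.
- **(Lm)** The same holds for the set of minimal elements.

Clearly (C) implies (S). The set $W$ may depend on $A$ in any way, so (Ln) and (Lm) prescribe no rule for choosing the weights.

Let $y_0\in\Omega$ and let $Z\subseteq Y$ be a subspace with $2\le\dim Z<\infty$. We call the map $x\mapsto\mathcal D(y_0+x)\cap Z$ on $(\Omega-y_0)\cap Z$ a *section* of $\mathcal D$. Sections inherit the four properties and those of Definition 2.1.

If $\dim Y<\infty$, let $\mathcal P(y)$ be the set of all $\ell\in Y^*$ for which there are $c>0$ and an open neighborhood $U\subseteq\Omega$ of $y$ with
$$\ell(d)\ge c\|d\|\quad\text{for all }w\in U,\ d\in\mathcal D(w).\tag{1}$$

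**Lemma 2.2.** *Let $\dim Y<\infty$ and let $\mathcal D$ be a domination map.*

(i) *$\mathcal P(y)$ is closed under sums and positive multiples, and $\{(y,\ell)\mid\ell\in\mathcal P(y)\}$ is open.*

(ii) *If $\mathcal D$ is locally pointed, then $\mathcal P(y)\neq\emptyset$.*

(iii) *If $\mathcal D$ is an ordering map, then $\mathcal P(y)=\mathcal D(y)^\#=\operatorname{int}(\mathcal D(y)^*)\ne\emptyset$.*

*Proof.* (i) follows from (1). A closed pointed convex cone $K$ in finite dimensions satisfies $K^\#=\operatorname{int}(K^*)\neq\emptyset$, which gives (ii). For (iii), clearly $\mathcal P(y)\subseteq\mathcal D(y)^\#$. If $\ell\notin\mathcal P(y)$, there are $y_k\to y$ and unit vectors $d_k\in\mathcal D(y_k)$ with $\ell(d_k)<1/k$. A cluster point of $(d_k)$ shows that $\ell\notin\mathcal D(y)^\#$. □

We will repeatedly use the following fact, obtained by moving $y$ along a fixed vector outside $\ker\ell$:
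$$\text{if }\ell_k\to\ell\neq0\text{ and }\gamma_k\to\ell(y),\text{ there are }y_k\to y\text{ with }\ell_k(y_k)=\gamma_k\text{ for large }k.\tag{2}$$

## 3 Convexity of dominated sets

### 3.1 Propagation of positive functionals

In this subsection $\dim Y<\infty$, and $\mathcal D$ is either an ordering map on $\Omega$ or a locally pointed domination map on $\Omega=Y$. Our aim is the property

- **(P)** If $y,z\in\Omega$, $\ell\in\mathcal P(y)\setminus\{0\}$ and $\ell(z)=\ell(y)$, then $\ell\in\mathcal P(z)$.

**Lemma 3.1.** *Assume (S). Let $U\subseteq\Omega$ be an open neighborhood of $y$, and let $\ell\ge0$ on $\mathcal D(w)$ for all $w\in U$. If $z\le x$ and $\ell(z)\ge\ell(y)>\ell(x)$, then some element of $[y,z]\setminus U$ dominates $y$.*

*Proof.* For $\varepsilon\in(0,1)$ put $x_\varepsilon:=y+\varepsilon(x-y)$. By (S) there is $w_\varepsilon\in[y,z]$ with $w_\varepsilon\le x_\varepsilon$. Since $\ell(w_\varepsilon)\ge\ell(y)>\ell(x_\varepsilon)$, we have $w_\varepsilon\notin U$. As the graph is closed, any cluster point of $w_\varepsilon$ for $\varepsilon\to0$ has the required properties. □

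**Lemma 3.2.** *Assume (S), or assume that $\mathcal D$ is an ordering map with (Ln) or (Lm). If $0\ne\ell\in\mathcal P(y)\setminus\mathcal P(z)$ and $\ell(z)=\ell(y)$, then some element of $(y,z]$ dominates $y$.*

*Proof.* Choose $U$ as in (1).

First assume (S). Since $\ell\notin\mathcal P(z)$, there are $z_k\to z$ and $d_k\in\mathcal D(z_k)$ with $\ell(d_k)<\|d_k\|/k$. Hence there are $\ell_k\to\ell$ with $\ell_k(d_k)<0$. We may assume $z_k+d_k\in\Omega$, because either $\Omega=Y$ or $d_k$ can be rescaled. By (2) there are $y_k\to y$ with $\ell_k(y_k)=\ell_k(z_k)$.

For large $k$ we have $y_k\in U$, and $\ell_k\ge0$ on $\mathcal D(w)$ for all $w\in U$. Lemma 3.1 gives $w_k\in[y_k,z_k]\setminus U$ with $w_k\le y_k$. A cluster point of $(w_k)$ lies in $[y,z]\setminus U$ and dominates $y$.

In the other two cases there is $d\in\mathcal D(z)\setminus\{0\}$ with $\ell(d)\le0$. Put $v:=z-y\neq0$ and let $\varepsilon>0$ be small.

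Assume (Ln) and consider
$$A_\varepsilon:=\operatorname{conv}\{z,\ z+\varepsilon d,\ y+\varepsilon d-\varepsilon v\}.$$
The element $y_\varepsilon:=y+\varepsilon d$ lies strictly between the last two points. So every linear functional minimized over $A_\varepsilon$ at $y_\varepsilon$ is also minimized at $z+\varepsilon d$, which is dominated by $z$. By (Ln), some $w_\varepsilon\in A_\varepsilon$ dominates $y_\varepsilon$. Since $y_\varepsilon$ minimizes $\ell$ over $A_\varepsilon$, (1) gives $w_\varepsilon\notin U$. We again take a cluster point for $\varepsilon\to0$.

Finally, in $\operatorname{conv}\{z-\varepsilon d,\ z,\ y-\varepsilon v\}$ the element $y$ minimizes $\ell\in\mathcal D(y)^\#$ and is therefore minimal, while $z$ is not minimal. As $y\in(y-\varepsilon v,z)$, this contradicts (Lm). So under (Lm) no such $\ell$ exists. □

**Lemma 3.3.** *Let $\dim Y\ge3$. Assume (S), or assume that $\mathcal D$ is an ordering map with (Ln) or (Lm). Then (P) holds.*

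*Proof.* We may use a Euclidean norm. Let $\ell\neq0$, let $H$ be the intersection of $\Omega$ with a level set of $\ell$, and put $\Sigma:=\{w\in H\mid\ell\in\mathcal P(w)\}$. This set is open in $H$. Suppose $\emptyset\ne\Sigma\ne H$.

As $H$ is connected, some point of $H\setminus\Sigma$ lies in the closure of $\Sigma$. Choose $y_0\in\Sigma$ sufficiently close to it, and let $z$ be a point of $H\setminus\Sigma$ nearest to $y_0$. Then $z$ lies on the boundary of a relatively open ball $B\subseteq\Sigma$ with center $y_0$.

Let $y\in B$. By Lemma 3.2 some $w\in(y,z]$ dominates $y$. Since $\ell(y-w)=0$, we have $w\notin\Sigma$, and so $w=z$. Thus
$$B-z\subseteq\mathcal D(z).$$
Because $\dim\ker\ell\ge2$, there is a unit vector $u$ tangent to $B$ at $z$. Both $u$ and $-u$ are limits of vectors $(y-z)/\|y-z\|$ with $y\in B$. Any $m\in\mathcal P(z)$ therefore satisfies $m(u)>0$ and $m(-u)>0$. This contradicts $\mathcal P(z)\neq\emptyset$. □

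### 3.2 Structures on the whole space

**Lemma 3.4.** *Let $\dim Y<\infty$, and let $\mathcal D$ be a locally pointed domination map or an ordering map on $Y$ which satisfies (P). Then there is a nonempty open set $V\subseteq Y^*\setminus\{0\}$ such that for each $\nu\in V$ there is $c>0$ with*
$$\nu(d)\ge c\|d\|\quad\text{for all }y\in Y,\ d\in\mathcal D(y).\tag{3}$$

*Proof.* Put
$$E:=\{(\ell(y),\ell)\mid y\in Y,\ \ell\in\mathcal P(y)\setminus\{0\}\}\subseteq\mathbb R\times Y^*.$$
This set is nonempty and invariant under positive multiples. It is open by Lemma 2.2(i) and (2). By (P), if $(\gamma,\ell)\in E$, then $\ell\in\mathcal P(w)$ for every $w$ with $\ell(w)=\gamma$.

Two hyperplanes with linearly independent normals meet. Hence $E$ contains the sum of any two of its elements whose functionals are linearly independent. Such pairs are dense in $E\times E$, so $\operatorname{cl}E$ is a convex cone.

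Let $(t,v)\in\mathbb R\times Y$ satisfy $t\gamma+\ell(v)\ge0$ for all $(\gamma,\ell)\in E$, and suppose $t\ne0$. The inequality is strict on the open set $E$. However, equality holds at $(\ell(y),\ell)$ for $y:=-v/t$ and $\ell\in\mathcal P(y)\setminus\{0\}$. Thus $t=0$. By the bipolar theorem, $\operatorname{cl}E=\mathbb R\times W$ for a closed convex cone $W$ with nonempty interior. Put $V:=\operatorname{int}(W)\setminus\{0\}$.

Let $p=(\gamma,\nu)\in\mathbb R\times V$. In a small ball around $p/2$, both $E$ and $p-E$ are open and dense. So there is $q\in E\cap(p-E)$ whose functional is not a multiple of $\nu$. It follows that $p=q+(p-q)\in E$.

Hence every $\nu\in V$ is nonnegative on every $\mathcal D(y)$. Applying this to all functionals in a ball around $\nu$ gives (3). □

**Theorem 3.5.** *Let $\dim Y\ge3$ and $\Omega=Y$. Let $\mathcal D$ be a locally pointed domination map or an ordering map, so that in particular its graph is closed. Then the following are equivalent:*

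(i) *$\mathcal D$ is constant and its value is convex.*

(ii) *$\mathcal D$ satisfies (C).*

(iii) *$\mathcal D$ has convex values and satisfies (S).*

*Proof.* The implications (i)⇒(ii)⇒(iii) are clear. Assume (iii). We have to show that $d_0\in\mathcal D(y_0)\setminus\{0\}$ implies $d_0\in\mathcal D(z)$ for each $z$. After passing to a section containing $y_0$, $y_0+d_0$ and $z$, we may assume $\dim Y=3$.

Let $V$ be given by Lemmas 3.3 and 3.4. It suffices to prove, for each $\nu\in V$, that
$$d_0\in\mathcal D(x)\quad\text{for all }x\in H:=y_0+\ker\nu.\tag{4}$$
Indeed, $V$ contains two linearly independent functionals, and their kernels span $Y$.

*Step 1. If $x\le b$ and $u\in\ker\nu$, then $x'\le b+u$ for some $x'\in x+\mathbb Ru$.*

For $\lambda\in(0,1)$ put
$$b_\lambda:=(1-\lambda)b+\lambda(x+u/\lambda)=b+u+\lambda(x-b).$$
By (S) there is $x_\lambda\in[x,x+u/\lambda]$ with $x_\lambda\le b_\lambda$. By (3), $c\|b_\lambda-x_\lambda\|\le\nu(b-x)$. So $x_\lambda$ has a cluster point $x'$ for $\lambda\to0$, and $x'\le b+u$.

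*Step 2.* For $b\in H':=H+d_0$ define
$$\Lambda(b):=\{b-x\mid x\in H,\ x\le b\}.$$
These sets are compact and lie in the ball of radius $r:=\nu(d_0)/c$. By Step 1,
$$\Lambda(b)\subseteq\Lambda(b')+\mathbb R(b'-b)\quad\text{for all }b,b'\in H'.$$
Since $d_0\in\Lambda(y_0+d_0)$, all of them are nonempty. Put $h(b,\ell):=\max_{\Lambda(b)}\ell$. This function is $r$-Lipschitz in $\ell$, and the inclusion above shows that
$$h(b,\ell)=h(b',\ell)\quad\text{whenever }\ell(b)=\ell(b').\tag{5}$$

We claim that $h(b,\ell)=h(b',\ell)$ for all $b,b'\in H'$ and all $\ell$. For $\ell\in\mathbb R\nu$ this is (5). Otherwise choose $\ell_k\to\ell$ such that $\nu,\ell,\ell_k$ are linearly independent. There are $b_k\in H'$ with $\ell(b_k)=\ell(b)$ and $\ell_k(b_k)=\ell_k(b')$. By (5),
$$|h(b,\ell)-h(b',\ell_k)|=|h(b_k,\ell)-h(b_k,\ell_k)|\le r\|\ell-\ell_k\|,$$
and the claim follows for $k\to\infty$.

*Step 3.* By Step 2, the compact convex set $Q:=\operatorname{conv}\Lambda(b)$ does not depend on $b$. So each extreme point $d$ of $Q$ belongs to $\Lambda(b)$ for every $b\in H'$. Taking $b=x+d$ gives $d\in\mathcal D(x)$ for all $x\in H$.

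By Minkowski's theorem $Q$ is the convex hull of its extreme points. As $\mathcal D(x)$ is convex, we obtain $d_0\in Q\subseteq\mathcal D(x)$, which is (4). □

The passage to convex hulls in Step 3 is needed because, in general, the dominators of an element need not form a convex set even if all domination sets are convex, cf. [15].

The assumption on the dimension cannot be omitted.

**Example 3.6.** Let $Y=\mathbb R^2$ and
$$\mathcal D(y):=\begin{cases}\mathbb R^2_+&\text{if }y_2\le0,\\ \{d\mid0\le d_1\le d_2\}&\text{if }y_2>0.\end{cases}$$
This is a nonconstant ordering map. Let $A$ be a segment, and let $a\in A$ have the smallest second coordinate. If $a_2>0$, then $\mathcal D$ is constant on $A$. If $a_2\le0$, then
$$A+\mathbb R^2_+=\big(A+\mathbb R_+(0,1)\big)\cup(a+\mathbb R^2_+)\subseteq M(A)\subseteq A+\mathbb R^2_+.$$
In both cases $M(A)$ is convex. Since it suffices to test segments, (C) holds.

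The other assumptions are needed as well.

**Example 3.7.** The following nonconstant maps on the Euclidean space $\mathbb R^n$ satisfy (C).

(a) The domination map $\mathcal D(y):=[0,y]$ is not locally pointed at $0$. Here $M(A)=\{ta\mid1\le t\le2,\ a\in A\}$.

(b) The map $\mathcal D(y):=\{d\in\mathbb R^n_+\mid d_1\ge\|y\|\}$ has a closed convex graph, but $0\notin\mathcal D(y)$ for $y\neq0$.

(c) Split $\mathbb R$ into $2^n$ dense sets, one for each closed orthant, and let $\mathcal D(y)$ be the orthant belonging to $\|y\|^2$. The graph is not closed. If $A$ is a nondegenerate segment and $b\in\mathbb R^n$, then $b-a$ stays in one orthant for all $a$ in a subsegment, and that orthant is a value of $\mathcal D$ there. So $M(A)=\mathbb R^n$.

### 3.3 Ordering maps on convex domains

We call an ordering map *flat* if
$$y,z\in\Omega,\quad \ell\in\mathcal D(y)^*,\quad\ell(z)=\ell(y)\quad\Longrightarrow\quad\ell\in\mathcal D(z)^*.$$
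Thus whether a weight is admissible at $y$ depends only on the weighted sum it assigns to $y$.

**Lemma 3.8.** *Let $\mathcal D$ be an ordering map. If $\mathcal D$ is flat, then all its sections satisfy (P). Conversely, if all sections of dimension $\min\{3,\dim Y\}$ satisfy (P), then $\mathcal D$ is flat. In this case the following holds for all $y,z\in\Omega$ and $\ell\in\mathcal D(y)^*$:*

(i) *If $v\in\mathcal D(y)$ and $z\in y+\mathbb Rv$, then $v\in\mathcal D(z)$.*

(ii) *If $z\le x$ and $\ell(z)\ge\ell(y)$, then $\ell(x)\ge\ell(y)$. The same is true with both inequalities for $\ell$ strict.*

(iii) *If $d\in\mathcal D(z)$ and $z\pm d\in\Omega$, then $\ell(d)\ge-|\ell(z-y)|$.*

*Proof.* Let $\mathcal D$ be flat, and consider a section $\mathcal D_Z$ in a subspace $Z$. After a translation, $\mathcal D_Z(w)=\mathcal D(w)\cap Z$. The restrictions to $Z$ of the elements of $\mathcal D(w)^*$ form a convex cone whose dual cone is $\mathcal D_Z(w)$. This cone is therefore dense in $\mathcal D_Z(w)^*$ and contains its interior $\mathcal D_Z(w)^\#$.

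Now let $0\neq\ell\in\mathcal D_Z(y)^\#$ and $\ell(z)=\ell(y)$. For $m\in Z^*$ near $\ell$, Lemma 2.2 and (2) give $w$ with $m\in\mathcal D_Z(w)^\#$ and $m(w)=m(z)$. Extending $m$ to an element of $\mathcal D(w)^*$ and using flatness, we get $m\in\mathcal D_Z(z)^*$. So $\ell\in\operatorname{int}(\mathcal D_Z(z)^*)$, and (P) holds.

Next assume (P) for the sections of dimension $\min\{3,\dim Y\}$. To prove (i), let $v\ne0$ and work in such a section containing the line $y+\mathbb Rv$. Suppose $\mathcal D(w)\cap\mathbb Rv=\{0\}$ at some point $w\in\Omega$ of this line. By separation there is a nonzero $m\in\mathcal P(w)$ with $m(v)=0$. Then (P) gives $m\in\mathcal P(y)$, which is impossible. So the interval $\Omega\cap(y+\mathbb Rv)$ is covered by the two disjoint, relatively closed sets on which $v\in\mathcal D(w)$ and $-v\in\mathcal D(w)$, respectively. Connectedness gives (i).

We now show that (ii) and (iii) hold whenever $\ell\in\mathcal D(w)^*$ for all $w\in\Omega$ with $\ell(w)=\ell(y)$. If $z\le x$ and $\ell(z)\ge\ell(y)\ge\ell(x)$, then $[z,x]$ contains such a point $w$. By (i), $x-z\in\mathcal D(w)$, so $\ell(z)=\ell(y)=\ell(x)$. This proves both parts of (ii). In (iii) we have $z-d\le z\le z+d$ by (i). If $\ell(z)\ge\ell(y)$, then (ii) gives $\ell(z+d)\ge\ell(y)$. Otherwise it gives $\ell(z-d)<\ell(y)$. Either inequality implies (iii).

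It remains to prove flatness. Let $\ell\in\mathcal D(y)^*$, $\ell(z)=\ell(y)$, and $d\in\mathcal D(z)$ with $z\pm d\in\Omega$. In a section containing $y$, $z$ and $z+d$, the restriction of $\ell$ is a limit of nonzero functionals $\ell_k\in\mathcal P(y)$. By (P), the preceding paragraph applies to $\ell_k$ in this section. Hence $\ell_k(d)\ge-|\ell_k(z-y)|$, and in the limit $\ell(d)\ge0$. □

**Theorem 3.9.** *Let $\dim Y\ge3$, and let $\mathcal D$ be an ordering map on the open convex set $\Omega$, that is, a map with closed graph whose values are pointed convex cones. Then each of (C), (S), (Ln) and (Lm) is equivalent to flatness of $\mathcal D$. If $\mathcal D$ is flat, then the following holds:*

(i) *The relation $\le$ is a partial order.*

(ii) *The minimal and the nondominated elements of every set $A\subseteq\Omega$ coincide.*

(iii) *For all $y,z\in\Omega$ and $d\in\mathcal D(z)$ with $\|d\|\le1$,*
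$$\operatorname{dist}(d,\mathcal D(y))\le\frac{\|y-z\|}{\operatorname{dist}(z,Y\setminus\Omega)}.$$
*For $\Omega=Y$ the right-hand side is zero, and $\mathcal D$ is constant.*

*Proof.* By Lemma 3.3, each of the four properties implies (P) for all three-dimensional sections. By Lemma 3.8 it therefore implies flatness.

Let $\mathcal D$ be flat. By Lemma 3.8(i), $y\le z$ is equivalent to $z-y\in\mathcal D(z)$. This gives (ii) and, by pointedness, antisymmetry. If $y\le z\le x$, then Lemma 3.8(ii) yields $\ell(x-y)\ge0$ for all $\ell\in\mathcal D(y)^*$, so $y\le x$. This proves (i). Statement (iii) follows from Lemma 3.8(iii) by scaling and the formula
$$\operatorname{dist}(d,\mathcal D(y))=\sup\{-\ell(d)\mid\ell\in\mathcal D(y)^*,\ \|\ell\|\le1\}.$$

For (C) it suffices to consider a segment $A$. If $b\in\Omega\setminus M(A)$, then $A\cap(b-\mathcal D(b))=\emptyset$. Strict separation gives $\ell\in\mathcal D(b)^*$ with $\ell>\ell(b)$ on $A$. By Lemma 3.8(ii), also $\ell>\ell(b)$ on $M(A)$. Hence $M(A)$ is an intersection of $\Omega$ with open half-spaces. This proves (C) and (S).

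For (Ln) and (Lm) we show that the nondominated elements of a polytope $A$ form a union of faces. Let $y\in(z,z')$ be nondominated, where $z,z'\in A$ are distinct, and suppose that $a\in A$ dominates $z$. By (C) there is $w\in[a,z']$ with $w\le y$, and necessarily $w=y$. So $a$ lies on the line through $z$ and $z'$. By Lemma 3.8(i), $y-\varepsilon(z-a)\in A$ then dominates $y$ for small $\varepsilon>0$, a contradiction. □

**Remark 3.10.** The consequences of flatness in this proof are also valid for $\dim Y=2$. In the plane, Example 3.6 satisfies (C) and is not flat. However, (S) does imply flatness for planar ordering maps which are lower semicontinuous.

Suppose that (P) fails. The proof of Lemma 3.3 gives $y,z\in H$ such that $[y,z)\subseteq\Sigma$ and $z$ dominates $y$. Choose $m\in\mathcal P(y)$ near $\ell$ with $m(z)>m(y)$, and $x:=y+\delta(y-z)\in\Omega$ with $\delta>0$. Then $z\le x$ and $m(x)<m(y)$. By lower semicontinuity there are $z'\in(y,z)$ and $x'$ with $z'\le x'$ and $m(x')<m(y)$. By Lemma 3.1 some element of $(y,z']\subseteq\Sigma$ dominates $y$, which is impossible.

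## 4 Explicit representations

In this section $Y$ is the Euclidean space $\mathbb R^n$ with $n\ge3$, and $\mathbb B$ is its closed unit ball. We call an ordering map a *shadow map* if there is a convex cone $C\subseteq\mathbb R\times Y$ with
$$\mathcal D(y)=\operatorname{cl}\{ty+v\mid(t,v)\in C\}\quad\text{for all }y\in\Omega.$$
Then $\ell\in\mathcal D(y)^*$ if and only if $t\ell(y)+\ell(v)\ge0$ for all $(t,v)\in C$. So every shadow map is flat.

Constant maps correspond to $C\subseteq\{0\}\times Y$. Another example is $\mathcal D(y)=\operatorname{cone}(y-S)$ for a nonempty compact convex set $S$ disjoint from $\Omega$. It declares a direction to be a deterioration if it points away from some element of $S$, which can be read as a set of ideal points.

**Theorem 4.1.** *Let $\mathcal D$ be a flat ordering map on $\Omega\subseteq\mathbb R^n$, $n\ge3$. Then the following holds:*

(i) *If $\Omega$ contains a hyperplane, then $\mathcal D$ is a shadow map.*

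(ii) *If every value is a Euclidean Bishop-Phelps cone $\{d\mid\|d\|\le\langle a(y),d\rangle\}$ with $\|a(y)\|>1$, then there are $t\in\mathbb R$ and $v\in Y$ with*
$$\mathcal D(y)=\operatorname{cone}(ty+v+\mathbb B)\quad\text{for all }y\in\Omega.$$

(iii) *If every value is polyhedral with the same number $k\geq1$ of extreme rays, then there are $t_i\in\mathbb R$ and $v_i\in Y$ with*
$$\mathcal D(y)=\operatorname{cone}\big(\operatorname{conv}\{t_1y+v_1,\dots,t_ky+v_k\}\big)\quad\text{for all }y\in\Omega.$$

*Proof.* (i) Let $\nu$ be a normal of the hyperplane, and put $E:=\{(\ell(y),\ell)\mid y\in\Omega,\ \ell\in\mathcal D(y)^*\}$. Let $(\gamma_1,\ell_1),(\gamma_2,\ell_2)\in E$ with $\nu,\ell_1,\ell_2$ linearly independent. Some $w\in\Omega$ satisfies $\ell_1(w)=\gamma_1$ and $\ell_2(w)=\gamma_2$. By flatness, the sum of the two elements lies in $E$. Such pairs are dense because the dual cones have nonempty interior. So $\operatorname{cl}E$ is a convex cone.

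By Lemma 3.8(iii), every $(\gamma,\ell)\in\operatorname{cl}E$ satisfies $\ell(d)\ge-|\ell(z)-\gamma|$ whenever $d\in\mathcal D(z)$ and $z\pm d\in\Omega$. Hence $(\ell(z),\ell)\in\operatorname{cl}E$ if and only if $\ell\in\mathcal D(z)^*$. The dual cone of $\operatorname{cl}E$ is the required cone $C$.

(ii) We have $\mathcal D(y)=\operatorname{cone}(m(y)+\mathbb B)$ with $m(y):=a(y)/\sqrt{\|a(y)\|^2-1}$, and
$$\mathcal D(y)^*=\{\ell\mid\langle\ell,m(y)\rangle\ge\|\ell\|\}.$$
Let $y,z$ be incomparable and put $N:=(z-y)^\perp$. By Lemma 3.8(i), the line $\mathbb R(z-y)$ misses $m(y)+\mathbb B$ and $m(z)+\mathbb B$. So the projections of $m(y)$ and $m(z)$ onto $N$ have norm greater than one. By flatness they define the same circular cone in $N$. Since $\dim N\ge2$, they are equal. Thus $m(z)-m(y)\in\mathbb R(z-y)$.

Given $x\in\Omega$ and $\ell\in\mathcal D(x)^\#$, choose $y,w\in\Omega\cap(x+\ker\ell)$ such that $x,y,w$ are not collinear. By (P) they are pairwise incomparable. Both properties persist when $x$ is replaced by a nearby point $x'$. Along each side of the triangle $x',y,w$, the increment of $m$ is a multiple of that side, and linear independence forces the three factors to agree. So $m(x')=m(y)+t(x'-y)$, where $t$ depends only on $y$ and $w$. Hence $m(x')=tx'+v$ locally, and by connectedness on all of $\Omega$.

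(iii) Fix $x\in\Omega$ and $\nu\in\mathcal D(x)^\#$. By Theorem 3.9(iii), the polytopes $\{d\in\mathcal D(y)\mid\nu(d)=1\}$ depend continuously on $y$ near $x$. Each vertex of a limit polytope is a limit of vertices. As the number of vertices is constant, we can label them $d_1(y),\dots,d_k(y)$ so that each $d_i$ is continuous at $x$.

Fix $i$ and put $L(y):=y+\mathbb Rd_i(y)$. Choose $\ell\ne0$ with $\ell(d_i(x))=0<\ell(d_j(x))$ for $j\neq i$. Choose also $u\in\ker\ell\setminus\mathbb Rd_i(x)$ and $e\notin\ker\ell$. There is an open neighborhood $V$ of $\ell$ such that, for $y$ near $x$,
$$V\cap\mathcal D(y)^*=\{m\in V\mid m(d_i(y))\ge0\}.$$

Let $y,z$ be near $x$, with the direction of $z-y$ near that of $u$. Then $N:=(z-y)^\perp$ contains an element of $V$ vanishing at $d_i(y)$. By flatness, the nonzero linear forms $m\mapsto m(d_i(y))$ and $m\mapsto m(d_i(z))$ on $N$ are nonnegative on the same part of $V\cap N$. So they have the same kernel, and $d_i(z)\in\operatorname{span}\{d_i(y),z-y\}$. In other words, $L(y)$ and $L(z)$ are coplanar.

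Take $y:=x+\varepsilon u$ and $w:=x+\varepsilon(2u+\delta e)$, with first $\delta>0$ and then $\varepsilon>0$ small. Since $d_i(x),u,e$ are linearly independent, $L(y)$ and $L(w)$ span a plane not containing $x$. They meet in a point $p$, possibly at infinity. For $x'$ near $x$, the line $L(x')$ is coplanar with both and does not lie in their plane, so it passes through $p$. Therefore $d_i(x')$ is a positive multiple of $t_ix'+v_i$ for a fixed pair $(t_i,v_i)$.

This proves the representation near each point. If $ty+v$ is a positive multiple of $t'y+v'$ for all $y$ in an open set, then $(t,v)$ is a positive multiple of $(t',v')$. So the set of rays $\mathbb R_+(t_i,v_i)$ is locally constant, and hence constant on $\Omega$. □

By (ii), a nonconstant ordering map whose values are solid circular cones with a fixed opening angle has none of the properties (C), (S), (Ln) and (Lm). For solid circular cones whose axis points away from an ideal point $z^*$, as in [10], these properties hold exactly if the half-angle $\theta(y)$ satisfies $\sin\theta(y)=r/\|y-z^*\|$ for some $r>0$.

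Not every flat map is a shadow map.

**Example 4.2.** Write $y=(y_1,y')$ and let $\Omega:=\{y\mid\|y'\|<1\}$. Let $\phi\colon\mathbb R\to[1,2]$ be a nonconstant $C^2$ function with $|\phi''|\le1$. For $y\in\Omega$ the function
$$g_y(u):=\|u\|^2-\phi(y_1+\langle u,y'\rangle),\qquad u\in\mathbb R^{n-1},$$
is convex, coercive and negative at $0$. Hence
$$\mathcal D(y):=\{d\mid d_1+\langle u,d'\rangle\ge0\text{ whenever }g_y(u)<0\}$$
is an ordering map. Its dual cone is generated by the functionals $\ell=(1,u)$ with $\|u\|^2\le\phi(\ell(y))$, so $\mathcal D$ is flat. If it were a shadow map, the set $\{(\gamma,u)\mid\|u\|^2\le\phi(\gamma)\}$ would be convex. Then $\sqrt\phi$ would be concave and bounded, and thus constant.

## 5 Proper optimality

For $\bar y\in A\subseteq\Omega$ put
$$C_{\rm nd}:=\operatorname{cl}\operatorname{cone}(M(A)-\bar y),\qquad C_{\rm m}:=\operatorname{cl}\operatorname{cone}(A+\mathcal D(\bar y)-\bar y).$$
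Following [7, 9], we write $\bar y\in\mathrm{ndBe}(A,\mathcal D)$ if $\bar y$ is nondominated in $\Omega\cap(\bar y+C_{\rm nd})$. We write $\bar y\in\mathrm{mBe}(A,\mathcal D)$ if $\bar y$ is minimal in $\Omega\cap(\bar y+C_{\rm m})$. The Borwein variants $\mathrm{ndBo}(A,\mathcal D)$ and $\mathrm{mBo}(A,\mathcal D)$ use instead the contingent cones at $\bar y$ to $M(A)$ and to $A+\mathcal D(\bar y)$.

**Theorem 5.1.** *Let $\mathcal D$ be a flat ordering map with nontrivial values, and let $A\subseteq\Omega$ be convex. Then the following holds:*

(i) $\mathrm{ndBe}(A,\mathcal D)=\mathrm{ndBo}(A,\mathcal D)=\mathrm{mBe}(A,\mathcal D)=\mathrm{mBo}(A,\mathcal D)$.

(ii) *Let $\dim Y<\infty$. Then $\bar y\in A$ belongs to these sets if and only if it minimizes some $\ell\in\mathcal D(\bar y)^\#$ over $A$. In that case all minimizers of $\ell$ over $A$ belong to them.*

(iii) *If moreover $y+\mathcal D(y)\subseteq\Omega$ for all $y\in\Omega$, then the functional in (ii) lies in $\mathcal D(y)^\#$ for every $y\in\Omega\cap(\bar y+C_{\rm nd})$.*

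*Proof.* (i) The sets $M(A)$ and $A+\mathcal D(\bar y)$ are convex. So $C_{\rm nd}$ and $C_{\rm m}$ are closed convex cones and equal the respective contingent cones.

A functional $\ell$ lies in $C_{\rm m}^*$ if and only if $\ell\in\mathcal D(\bar y)^*$ and $\ell\ge\ell(\bar y)$ on $A$. By Lemma 3.8(ii), such a functional lies in $C_{\rm nd}^*$. The converse holds because $M(A)$ contains $A$ and $\Omega\cap(\bar y+\mathcal D(\bar y))$. Hence $C_{\rm nd}=C_{\rm m}$. By Lemma 3.8(i), each of the four notions is therefore equivalent to
$$C_{\rm m}\cap(-\mathcal D(\bar y))=\{0\}.\tag{6}$$

(ii) If (6) holds, strict separation of $C_{\rm m}$ from a compact base of $-\mathcal D(\bar y)$ yields $\ell\in C_{\rm m}^*\cap\mathcal D(\bar y)^\#$. Conversely, any such $\ell$ implies (6). If $z$ is another minimizer of $\ell$, then $\ell\in\mathcal D(z)^\#$ by (P).

(iii) We have $\ell(y)\ge\ell(\bar y)$, and in the case of equality (P) applies. Otherwise every $m$ near $\ell$ satisfies $m\in\mathcal D(\bar y)^*$ and $m(y)>m(\bar y)$. By Lemma 3.8(ii), $m$ is bounded below on $y+\mathcal D(y)$, so $m\in\mathcal D(y)^*$. Thus $\ell\in\operatorname{int}(\mathcal D(y)^*)=\mathcal D(y)^\#$. □

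Under the assumptions of (iii), the sufficient condition of [7, Theorem 4.4(iii)], read on $\Omega$, is thus also necessary. This applies for instance to $\mathcal D(y)=\operatorname{cone}(y-S)$ on an open half-space disjoint from the compact convex set $S$. For an ordering map which is not flat, and $\dim Y\ge3$, Theorem 3.9 provides a polytope whose set of nondominated elements is not a union of solution sets of linear problems, however the weights are chosen.

## References

[1] H.P. Benson, "An improved definition of proper efficiency for vector maximization with respect to cones", *J. Math. Anal. Appl.* 71 (1979) 232–241.

[2] K. Bergstresser, A. Charnes and P.L. Yu, "Generalization of domination structures and nondominated solutions in multicriteria decision making", *J. Optim. Theory Appl.* 18 (1976) 3–13.

[3] J.M. Borwein, "Proper efficient points for maximizations with respect to cones", *SIAM J. Control Optim.* 15 (1977) 57–63.

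[4] H. Busemann, "Timelike spaces", *Dissertationes Math.* 53 (1967).

[5] G. Eichfelder, "Optimal elements in vector optimization with a variable ordering structure", *J. Optim. Theory Appl.* 151 (2011) 217–240.

[6] G. Eichfelder, "Cone-valued maps in optimization", *Appl. Anal.* 91 (2012) 1831–1846.

[7] G. Eichfelder and T. Gerlach, "Characterization of proper optimal elements with variable ordering structures", Preprint M 14/01, Technische Universität Ilmenau (2014). Journal version in *Optimization*, doi 10.1080/02331934.2015.1040793. Numbers of results refer to the preprint.

[8] G. Eichfelder and T.X.D. Ha, "Optimality conditions for vector optimization problems with variable ordering structures", *Optimization* 62 (2013) 597–627.

[9] G. Eichfelder and R. Kasimbeyli, "Properly optimal elements in vector optimization with variable ordering structures", *J. Global Optim.* 60 (2014) 689–712.

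[10] A. Engau, "Variable preference modeling with ideal-symmetric convex cones", *J. Global Optim.* 42 (2008) 295–311.

[11] J. Jahn, *Vector Optimization - Theory, Applications, and Extensions*, 2nd edition (Springer, Heidelberg, 2011).

[12] W. Meyer and D.C. Kay, "A convexity structure admits but one real linearization of dimension greater than one", *J. London Math. Soc. (2)* 7 (1973) 124–130.

[13] A. Papadopoulos and S. Yamada, "Timelike Hilbert and Funk geometries", arXiv:1602.07072.

[14] M. Trager, M. Hebert and J. Ponce, "Consistency of silhouettes and their duals", in: *IEEE Conference on Computer Vision and Pattern Recognition* (2016).

[15] P. Weidner, "Scalarization in vector optimization by functions with uniform sublevel sets", arXiv:1606.08611.

[16] P.L. Yu, "Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives", *J. Optim. Theory Appl.* 14 (1974) 319–377.

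[17] P.L. Yu and M. Zeleny, "The set of all nondominated solutions in linear cases and a multicriteria simplex method", *J. Math. Anal. Appl.* 49 (1975) 430–468.
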